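\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cV}{\mathcal V}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\title{Stochastic Hamilton--Jacobi--Bellman equations with jumps and random
coefficients: short proofs and a counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the backward stochastic evolution equation with jumps
\[
dY=\big[AY+BZ+F(t,Y,Z,R)\big]dt+Z\,dW+\int_ER(e)\,\tilde\mu(de,dt),\qquad Y_T=\xi,
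\]
in a Gelfand triple, where the random operators $A,B$ are bounded and
super-parabolic, $F$ is Lipschitz, and the data are square integrable. Meng, Dong,
Shen and Tang proved that it is well posed. We obtain their theorem, under the same
hypotheses, from one contraction whose iterates solve decoupled scalar linear
equations. Their Sobolev solvability theorem for the stochastic HJB equation with
uncontrolled nondegenerate diffusion follows if the jump coefficient satisfies a
maximal inequality. This inequality holds for uncontrolled jumps and for finite
control sets, and an example shows that the theorem is false if it is omitted. We also
give a short proof of their result that the value function, when it is a sufficiently
regular semimartingale field, is a classical solution. That proof needs neither
optimal controls nor invertible flows.
\end{abstract}

\textbf{Keywords}: Stochastic HJB equation; Backward stochastic evolution equation;
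Poisson random measure; Contraction mapping

\section{Introduction}

Backward stochastic partial differential equations arise in control theory both as
adjoint equations and as equations of dynamic programming. For Brownian noise, their
Hilbert space theory is developed in \cite{HP,Peng,DM}, and a semilinear class with
jumps is treated in \cite{OPZ}.

Peng \cite{Peng} introduced the stochastic Hamilton--Jacobi--Bellman (HJB) equation
to describe the value function of a control problem with random coefficients. Meng,
Dong, Shen and Tang \cite{MDST} added Poisson jumps and a recursive cost. Their main
result is the well-posedness of a backward stochastic evolution equation with jumps
(BSEEJ) \cite[Theorems 5.2 and 5.3]{MDST}, which they apply to the HJB equation in
Sobolev spaces \cite[Theorem 5.5]{MDST}. They also relate classical solutions to the
value function \cite[Proposition 4.1 and Theorem 4.2]{MDST}. All our references to
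that paper concern the arXiv version of November 2020. Viscosity solutions have since
been studied by Liang and Meng \cite{LM}.

The proof of well-posedness in \cite{MDST} has four layers: the It\^o formula of
Gy\"ongy and Krylov \cite{GK}, an a priori estimate, Galerkin approximation with
passage to weak limits, and continuation in a parameter. The recent treatment of Meng
and Zhang \cite{MZ} has the same structure and quotes the Galerkin step from
\cite{MDST}. Our aim is to replace all four layers by one application of Banach's
fixed point theorem. We add and subtract a large multiple of the Riesz map. After an
equivalent renorming this map is diagonal, so each iterate is given by scalar
conditional expectations. The contraction property comes from expanding a square.
Existence, uniqueness, path regularity and continuous dependence are obtained together
(Theorem~\ref{thm:main}).

The application to the HJB equation needs a correction. In \cite{MDST} the nonlocal
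terms are estimated in $L^2$ for each fixed control value, but the infimum over
controls is taken pointwise in space. This calls for a maximal inequality, which is
automatic if the jumps are uncontrolled or the control set is finite. We prove
\cite[Theorem 5.5]{MDST} for square integrable data under that inequality
(Theorem~\ref{thm:sob}). We do not prove it as printed, because in that form it is
false (Proposition~\ref{prop:ex}).

For classical solutions, the proof in \cite{MDST} inverts a stochastic flow to get one
inequality, and mollifies along optimal trajectories to get the other. We get both by
restarting the state at the same point on each interval of a fine partition
(Theorem~\ref{thm:classical}). Regularity of the value function remains a hypothesis.
Existence of optimal controls and invertibility of the jump maps are no longer assumed.

The devices we use are classical. The contraction adapts Zarantonello's iteration for
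strongly monotone operators \cite{Za} and is close to Campanato's method of near
operators \cite{Ca}; see \cite{BSS} for that iteration in deterministic parabolic
problems. The renorming is the dyadic spectral decomposition used for operator ranges
\cite{FW}. A different way to avoid Galerkin approximation, for forward equations, is
given in \cite{MSS}. Section~4 uses the linearization of backward equations
\cite{EPQ}, as does \cite{MDST}, where a partition also serves to remove the resulting
weight. Freezing the state on short intervals is familiar from viscosity theory
\cite{LP}.

Section~2 sets up the problem. Sections~3 and~4 treat dynamic programming and classical
solutions. Section~5 contains the main theorem, its application and the counterexample.
The proof of the main theorem, in Section~5.1, depends only on Section~2.1.

\section{Notation, preliminaries and the control problem}

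\subsection{Notation and preliminaries}

Fix $T<\infty$. Let $W$ be a $d$-dimensional Brownian motion and $\mu$ an independent
Poisson random measure with compensator $\nu(de)dt$, where $\nu$ is a finite measure on
a countably generated space $E$. Put $\tilde\mu=\mu-\nu(de)dt$. Let
$\mathbb F=(\mathscr F_t)$ be the augmented filtration of $(W,\mu)$ and
$\E_t=\E[\,\cdot\,|\mathscr F_t]$. For $q=(z,r)\in\R^d\times L^2(\nu)$ we abbreviate
\[
q\,dM=z\,dW+\int_Er(e)\,\tilde\mu(de,dt),\qquad |q|^2=|z|^2+\int_E r^2\,d\nu .
\]
For a separable Hilbert space $\mathcal K$, let $M^2(\mathcal K)$ be the space of
predictable $\mathcal K$-valued processes that are square integrable for
$dt\,d\mathbb P$. Processes that agree $dt\,d\mathbb P$-a.e.\ are identified, and left
limits are understood in stochastic integrands. The constant $C$ may change from line
to line.

We use two standard facts. Every square integrable martingale is a constant plus
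$\int q\,dM$ for a unique $q\in M^2(\R^d\times L^2(\nu))$ \cite{TL}. Also, by the
compensation formula,
\begin{equation}\label{eq:null}
\text{a predictable set of points $(t,\omega,e)$ that a.s.\ contains no atom of $\mu$
is $dt\,d\mathbb P\,d\nu$-null.}
\end{equation}

\subsection{The control problem}

Let $U\subset\R^m$ be compact and nonempty. A control is a predictable $U$-valued
process. Given a control $u$, a time $t$, and an $\mathscr F_t$-measurable $\xi$ in
$\R^n$ with moments of all orders, consider on $[t,T]$ the system
\begin{equation}\label{eq:sys}
\begin{aligned}
dX_s&=b(s,X_s,u_s)ds+\sigma(s,X_s,u_s)dW+\int_Eg(s,e,X_{s-},u_s)\tilde\mu(de,ds),
& X_t&=\xi,\\
dY_s&=-f\Big(s,X_s,u_s,Y_s,Z_s,\int_EK_s(e)l(s,e)\nu(de)\Big)ds+(Z_s,K_s)\,dM,
& Y_T&=h(X_T).
\end{aligned}
\end{equation}
The cost is $J(t,\xi;u)=Y_t$, and the value function is $\essinf_uJ(t,x;u)$.

\begin{ass}\label{ass:control}
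The coefficients $b,\sigma,g,f,l$ are predictable and $h$ is
$\mathscr F_T$-measurable, jointly with their other variables. Uniformly in
$(t,\omega)$:
\begin{enumerate}
\item[(i)] $b$ and $\sigma$ are Lipschitz and of linear growth in $(x,u)$. So is $g$,
with a deterministic constant $\rho(e)$ such that $\int_E\exp(\rho)\,d\nu<\infty$.
\item[(ii)] $|f(t,x,u,0,0,0)|+|h(x)|\le C(1+|x|^2)$. Moving $(x,u)$ to $(x',u')$ changes
$f$ and $h$ by at most $C(1+|x|+|x'|)(|x-x'|+|u-u'|)$.
\item[(iii)] $f(t,x,u,y,z,k)$ is uniformly Lipschitz in $(y,z,k)$ and nondecreasing in
$k$. Moreover $l\ge0$ and $\|l(t,\cdot)\|_{L^2(\nu)}\le C$.
\end{enumerate}
\end{ass}

These are Assumptions 2.1--2.3 of \cite{MDST}. The bound there is $l\le C(1+|e|)$; we
have made explicit the square integrability that makes the generator Lipschitz in $K$.

The system \eqref{eq:sys} has a unique square integrable solution. For $p\ge2$, and for
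states $X,X'$ started from $\xi,\xi'$ with the same control, the usual estimates
\cite{Ku} are
\begin{equation}\label{eq:sde}
\E_t\sup_{t\le s\le r}|X_s-\xi|^p\le C_p(1+|\xi|^p)(r-t),\qquad
\E_t\sup_{t\le s\le T}|X_s-X'_s|^p\le C_p|\xi-\xi'|^p .
\end{equation}
Solutions of two Lipschitz backward equations satisfy
$|Y_t-Y_t'|^2\le C\,\E_t[|Y_T-Y_T'|^2+\int_t^T|\hat f_s|^2ds]$, where $\hat f$ is the
difference of the generators along the second solution \cite{BBP}. The Cauchy--Schwarz
inequality and \eqref{eq:sde} with $p=4$ therefore give
\begin{equation}\label{eq:J}
|J(t,\xi;u)|\le C(1+|\xi|^2),\qquad
|J(t,\xi;u)-J(t,\xi';u)|\le C(1+|\xi|+|\xi'|)|\xi-\xi'| .
\end{equation}
None of these constants depends on $u$.

\section{Dynamic programming with jumps}

Given a random field $V$ and a solution of \eqref{eq:sys} started from $(t,x)$, we call
\[
\Xi_r=Y_r-V(r,X_r),\qquad t\le r\le T,
\]
the excess cost. We need only the following form of Bellman's principle.

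\begin{lem}\label{lem:dpp}
Let Assumption~\ref{ass:control} hold, and let $V$ be a version of the value function
that is continuous in $x$. For every control $u$ and every $r\in[t,T]$ we have
$\Xi_r\ge0$ a.s. Given $\varepsilon>0$, one can change $u$ on $(r,T]$ so that
$\Xi_r\le\varepsilon$ a.s.
\end{lem}

\begin{proof}
By uniqueness in \eqref{eq:sys}, $Y_r=J(r,X_r;u)$, and $J(r,\xi;v)=J(r,\xi';v')$ on any
event in $\mathscr F_r$ on which $(\xi,v)=(\xi',v')$. Hence
$V(r,\xi)=\essinf_vJ(r,\xi;v)$ when $\xi$ takes finitely many values. By \eqref{eq:J}
and continuity this extends to $\xi=X_r$, so $\Xi_r\ge0$. The essential infimum is the
infimum along some sequence of controls $v^k$. On $(r,T]$, use $v^k$ on the event that
$k$ is the first index with $J(r,X_r;v^k)\le V(r,X_r)+\varepsilon$.
\end{proof}

\section{The stochastic HJB equation with jumps}

Write $\bar g=\int_Eg\,d\nu$ and let $\sigma_1,\dots,\sigma_d$ be the columns of
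$\sigma$. For fields $V(t,x)\in\R$, $\Phi(t,x)\in\R^d$ and $\Psi(t,e,x)\in\R$, define at
the point $(t,x,u)$
\begin{align*}
Z^V&=\Phi+\sigma^\top DV,\qquad K^V(e)=V(t,x+g)+\Psi(t,e,x+g)-V(t,x),\\
f^V&=f\Big(t,x,u,V,Z^V,\int_EK^Vl\,d\nu\Big),\\
\mathcal N^u(V,\Phi,\Psi)&=\la b-\bar g,DV\ra+\int_E\big[K^V(e)-\Psi(t,e,x)\big]\nu(de)+f^V,\\
\mathcal H^u(V,\Phi,\Psi)&=\tfrac12\operatorname{tr}(\sigma\sigma^\top D^2V)
+\sum_j\la\sigma_j,D\Phi_j\ra+\mathcal N^u(V,\Phi,\Psi).
\end{align*}
The stochastic HJB equation is
\begin{equation}\label{eq:hjb}
-dV=\inf_{u\in U}\mathcal H^u(V,\Phi,\Psi)\,dt-(\Phi,\Psi)\,dM,\qquad V(T,\cdot)=h .
\end{equation}

\begin{defn}\label{def:reg}
An adapted field $V$ is \emph{regular} if, for each $x$, it is the c\`adl\`ag process
\[
V(t,x)=h(x)+\int_t^T\Gamma(s,x)\,ds-\int_t^T\big(\Phi(s,x),\Psi(s,\cdot,x)\big)\,dM,
\]
where $\Gamma,\Phi,\Psi$ are predictable fields and the following holds. In the variable
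$x$, $V$ is $C^2$, $\Phi$ is $C^1$, and $\Gamma,\Psi$ are continuous. For some
predictable $L\ge1$ with $\E(\int_0^TL^2dt)^2<\infty$, and for all $(t,x)$,
\[
|V|+|\Gamma|+|\Phi|\le L_t(1+|x|^2),\qquad |DV|+|D\Phi|\le L_t(1+|x|),\qquad
|D^2V|\le L_t .
\]
Its \emph{defect} is $F(t,x,u)=\mathcal H^u(V,\Phi,\Psi)(t,x)-\Gamma(t,x)$. It is a
\emph{classical solution} of \eqref{eq:hjb} if, for a.e.\ $(t,\omega)$, we have
$\inf_uF(t,x,u)=0$ for all $x$.
\end{defn}

These regularity conditions are among the hypotheses of \cite[Proposition 4.1]{MDST}.
At an atom $(t,e)$ of $\mu$ we have $V(t,x)=V(t-,x)+\Psi(t,e,x)$. So \eqref{eq:null} and
continuity in $x$ give $|\Psi|\le2L_t(1+|x|^2)$ for all $x$, off a null set. Since
$\rho$ has moments of all orders, it follows that for a.e.\ $(t,\omega)$
\begin{equation}\label{eq:growth}
|F|+|f^V|+|(Z^V,K^V)|\le CL_t(1+|x|^2),
\end{equation}
and, by dominated convergence, that $F$ is continuous in $(x,u)$.

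For a regular field, the It\^o--Wentzell formula \cite[Lemma 3.1]{CT} reads
\begin{equation}\label{eq:iw}
dV(s,X_s)=(F-f^V)(s,X_s,u_s)\,ds+(Z^V,K^V)(s,X_{s-},u_s)\,dM .
\end{equation}
The cited lemma asks for the smoothness in Definition~\ref{def:reg}, for pathwise
integrability locally uniformly in $x$, which the bounds above provide, and for a
pathwise bounded jump coefficient. To meet the last condition, delete from $X$ the jumps
with $\rho(e)>k$. Written with $\mu$ in place of $\tilde\mu$, the resulting formula
agrees with \eqref{eq:iw} before the first deleted jump. As $\nu(E)<\infty$, a.s.\ no
jump is deleted once $k$ is large.

\begin{lem}\label{lem:id}
Let Assumption~\ref{ass:control} hold and let $V$ be regular. For each $(t,x)$ and each
control $u$ there is a process $\Lambda>0$ such that, for $t\le r\le T$,
\begin{equation}\label{eq:id}
\Xi_t=\E_t\Big[\Lambda_r\Xi_r+\int_t^r\Lambda_sF(s,X_s,u_s)\,ds\Big],\qquad
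\E|\Lambda_r-1|^2\le C(r-t).
\end{equation}
The constant does not depend on $(t,x,u)$.
\end{lem}

\begin{proof}
By \eqref{eq:sde} and \eqref{eq:growth}, the process $F(s,X_s,u_s)$ and the integrands in
\eqref{eq:iw} belong to $M^2$. Since $\Xi_T=0$, we get $\E\sup_s|\Xi_s|^2<\infty$. Put
$q=(Z-Z^V,K-K^V)$. Subtracting \eqref{eq:iw} from the equation for $Y$, and taking
difference quotients of $f$, gives
\[
d\Xi=-\big[F+a\,\Xi+\la(\beta,\gamma),q\ra\big]ds+q\,dM .
\]
Here $a,\beta,\gamma$ are predictable, $a$ and $\beta$ are bounded, and
$0\le\gamma\le Cl$ by monotonicity of $f$. Let
$d\Lambda=\Lambda_-\big(a\,ds+(\beta,\gamma)dM\big)$ with $\Lambda_t=1$. This stochastic
exponential is positive and satisfies
$\E\sup_{t\le s\le r}|\Lambda_s-1|^2\le C(r-t)$. By the product rule,
$\Lambda\Xi+\int_t^\cdot\Lambda F\,ds$ is a local martingale. Its supremum is
integrable, so it is a martingale.
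\end{proof}

\begin{thm}\label{thm:classical}
Let Assumption~\ref{ass:control} hold. If the value function has a regular version $V$,
then $V$ is a classical solution of \eqref{eq:hjb}.
\end{thm}

\begin{proof}
Fix $x$ and $t<t'$. Put $\delta=(t'-t)/N$ and $t_i=t+i\delta$. For each $i<N$ choose a
control $u^i$, and let $X^i,\Xi^i,\Lambda^i$ be the corresponding processes started from
$(t_i,x)$. Let $(\bar u,\bar X,\bar\Lambda)$ equal $(u^i,X^i,\Lambda^i)$ on
$(t_i,t_{i+1}]$. However the controls are chosen,
\begin{equation}\label{eq:freeze}
\E\int_t^{t'}\big|\bar\Lambda_sF(s,\bar X_s,\bar u_s)-F(s,x,\bar u_s)\big|\,ds
\longrightarrow0\qquad(N\to\infty).
\end{equation}
Indeed, \eqref{eq:sde} and \eqref{eq:id} show that $\bar X\to x$ and $\bar\Lambda\to1$ in
$L^2(ds\,d\mathbb P)$, and that $\E\sup_s|\bar X_s-x|^8\le CN\delta\le C$. By
\eqref{eq:growth}, $F(s,\bar X_s,\bar u_s)$ is then bounded in $L^2(ds\,d\mathbb P)$, so
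$\bar\Lambda$ may be replaced by $1$. The remaining integrand tends to $0$ in measure,
because $F$ is continuous in $(x,u)$ and $U$ is compact. It is bounded in $L^2$, so
\eqref{eq:freeze} follows.

First fix $v\in U$ and $A\in\mathscr F_t$. By Lemma~\ref{lem:dpp} we can take $u^i=v$ on
$(t_i,t_{i+1}]$ with $\Xi^i_{t_{i+1}}\le\delta^2$. Since $\Xi^i_{t_i}\ge0$, summing
\eqref{eq:id} over $i$ gives
\[
\E\Big[1_A\int_t^{t'}\bar\Lambda_sF(s,\bar X_s,v)\,ds\Big]\ge-CN\delta^2 .
\]
By \eqref{eq:freeze}, $F(\cdot,x,v)$ has nonnegative integral over $(t,t']\times A$.
Finite disjoint unions of such rectangles form an algebra generating the predictable
$\sigma$-field. The monotone class theorem gives $F(\cdot,x,v)\ge0$ a.e. Letting $v$ run
through a countable dense set, we obtain $\min_vF(\cdot,x,v)\ge0$ a.e.

Next take $t=0$, $t'=T$, and choose $u^i$ with $\Xi^i_{t_i}\le\delta^2$. Since
$\Xi^i_{t_{i+1}}\ge0$, summing \eqref{eq:id} gives
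\[
\E\int_0^T\bar\Lambda_sF(s,\bar X_s,\bar u_s)\,ds\le N\delta^2 .
\]
By \eqref{eq:freeze}, $\E\int_0^T\min_vF(s,x,v)\,ds\le0$. Hence $\min_vF(\cdot,x,v)=0$
a.e. By continuity, one null set serves for all $x$.
\end{proof}

The verification theorem follows from the same identity.

\begin{thm}
Let Assumption~\ref{ass:control} hold and let $V$ be a regular classical solution of
\eqref{eq:hjb}. Suppose that the infimum is attained at a predictable field $u^*(s,y)$,
and that the state equation started from $(t,x)$ has a strong solution with
$u_s=u^*(s,X_{s-})$. Then this control is optimal and $V(t,x)$ is the value.
\end{thm}

\begin{proof}
Take $r=T$ in \eqref{eq:id}. It gives
$J(t,x;u)-V(t,x)=\E_t\int_t^T\Lambda_sF(s,X_s,u_s)\,ds$. The integrand is nonnegative for
every control and vanishes for the feedback control.
\end{proof}

\section{Backward stochastic evolution equations with jumps}

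\subsection{Existence and uniqueness}

Let $\cV\subset H\subset\cV^*$ be a Gelfand triple of separable real Hilbert spaces.
Denote the duality by $\la\cdot,\cdot\ra$, the inner product of $H$ by $(\cdot,\cdot)$,
and the norm of $\cV^*$ by $\|\cdot\|_*$. Put $\mathcal Q=H^d\times L^2(\nu;H)$. Norms
without a subscript are those of $\mathcal Q$ and its factors. With $q=(z,r)$, we study
\begin{equation}\label{eq:bsee}
dY=G(t,Y,Q)\,dt+Q\,dM,\quad Y_T=\xi,\qquad G(t,y,q)=A(t)y+B(t)z+F(t,y,q).
\end{equation}
The hypotheses are those of \cite[Assumption 5.1]{MDST}.

\begin{ass}\label{ass:bsee}
The linear operators $A:\cV\to\cV^*$ and $B:H^d\to\cV^*$ are predictable and uniformly
bounded. The map $F:\cV\times\mathcal Q\to H$ is predictable and uniformly Lipschitz.
Moreover $F(\cdot,0,0)\in M^2(H)$, $\xi\in L^2(\Omega,\mathscr F_T;H)$, and there are
constants $\alpha>0$ and $\lambda$ such that
\begin{equation}\label{eq:super}
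2\la Ay,y\ra+\lambda\|y\|_H^2\ge\alpha\|y\|_\cV^2+\|B^*y\|^2,\qquad y\in\cV .
\end{equation}
\end{ass}

\begin{defn}
A solution of \eqref{eq:bsee} is a pair
$(Y,Q)\in\mathbb X:=M^2(\cV)\times M^2(\mathcal Q)$ such that, for each $\eta\in\cV$ and
a.e.\ $(t,\omega)$,
\begin{equation}\label{eq:weak}
(Y_t,\eta)=(\xi,\eta)-\int_t^T\la G(s,Y_s,Q_s),\eta\ra\,ds-\int_t^T(Q_s,\eta)\,dM .
\end{equation}
\end{defn}

\begin{thm}[\textbf{Main theorem}]\label{thm:main}
Under Assumption~\ref{ass:bsee}, equation \eqref{eq:bsee} has a unique solution, and $Y$
has an $H$-valued c\`adl\`ag version. If $(\bar Y,\bar Q)$ is the solution for other such
data $(A,B,\bar F,\bar\xi)$, then
\begin{multline}\label{eq:dep}
\E\sup_t\|Y_t-\bar Y_t\|_H^2+\E\int_0^T\big(\|Y-\bar Y\|_\cV^2+\|Q-\bar Q\|^2\big)dt\\
\le C\,\E\Big[\|\xi-\bar\xi\|_H^2+\int_0^T\|(F-\bar F)(t,\bar Y,\bar Q)\|_H^2\,dt\Big].
\end{multline}
Here $C$ depends only on $T$, the constants in Assumption~\ref{ass:bsee}, and the norm of
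the embedding $\cV\subset H$. Taking $\bar F=0$ and $\bar\xi=0$ bounds $(Y,Q)$ itself.
\end{thm}

\begin{rmk}
In the statement of \cite[Theorem 5.3]{MDST} the space of c\`adl\`ag processes is printed
with values in $\cV$. It must be read with values in $H$, since $Y_T=\xi$ need not lie in
$\cV$. This is what is proved there, and what is stated in \cite{MZ}.
\end{rmk}

We first choose coordinates. The embedding $\cV\subset H$ is not assumed compact.

\begin{lem}\label{lem:basis}
There are an orthonormal basis $(e_i)$ of $H$, numbers $a_i>0$, and a norm on $\cV$,
equivalent to the given one within a factor $\sqrt2$, for which $(a_i^{-1/2}e_i)$ is an
orthonormal basis of $\cV$.
\end{lem}

\begin{proof}
The identity $(Sv,w)_\cV=(v,w)$ defines a bounded, positive, injective operator $S$ on
$\cV$. So $\cV$ is the orthogonal sum of the spectral subspaces $\cV_j$ of $S$ for the
intervals $(2^{-j-1},2^{-j}]$, $j\in\mathbb Z$. These are invariant under $S$, hence also
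orthogonal in $H$. On $\cV_j$ we have
$2^j\|v\|_H^2\le\|v\|_\cV^2\le2^{j+1}\|v\|_H^2$. Give $v=\sum_jv_j$ the new squared norm
$\sum_j2^j\|v_j\|_H^2$. Choose an $H$-orthonormal basis of each $\cV_j$, and attach the
number $2^j$ to its elements. The union is total in $\cV$, hence in $H$.
\end{proof}

From now on we use this norm, which only changes the constants in
Assumption~\ref{ass:bsee}. With a subscript $i$ denoting the pairing with $e_i$,
\begin{equation}\label{eq:coord}
\|y\|_H^2=\sum_iy_i^2,\quad \|y\|_\cV^2=\sum_ia_iy_i^2,\quad
\|\gamma\|_*^2=\sum_ia_i^{-1}\gamma_i^2,\quad \|q\|^2=\sum_i|q_i|^2 .
\end{equation}
The Riesz map $\mathcal J:\cV\to\cV^*$ is given by $(\mathcal Jy)_i=a_iy_i$.

\begin{lem}\label{lem:model}
Let $\kappa>0$, $\xi\in L^2(\Omega,\mathscr F_T;H)$ and $\gamma\in M^2(\cV^*)$. The
equation
\begin{equation}\label{eq:model}
dY=(\kappa\mathcal JY-\gamma)\,dt+Q\,dM,\qquad Y_T=\xi,
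\end{equation}
has a unique solution in $\mathbb X$, and $Y$ has an $H$-valued c\`adl\`ag version. With
$I=\E\|\xi\|_H^2+\kappa^{-1}\E\int_0^T\|\gamma\|_*^2\,dt$,
\begin{equation}\label{eq:energy}
\|(Y,Q)\|_\kappa^2:=\E\int_0^T\big(\kappa\|Y\|_\cV^2+\|Q\|^2\big)dt\le I,\qquad
\E\sup_t\|Y_t\|_H^2\le8I .
\end{equation}
\end{lem}

\begin{proof}
By continuity in $\eta$, it suffices to test with the $e_i$. With $k=\kappa a_i$, the
$i$th equation is
\[
dY_i=(kY_i-\gamma_i)\,dt+Q_i\,dM,\qquad Y_i(T)=\xi_i .
\]
It says that $e^{-kt}Y_i(t)+\int_0^te^{-ks}\gamma_i\,ds$ is a martingale with integrand
$e^{-kt}Q_i$. Its unique solution is therefore
\[
Y_i(t)=\E_t\Big[e^{-k(T-t)}\xi_i+\int_t^Te^{-k(s-t)}\gamma_i(s)\,ds\Big],
\]
with $Q_i$ given by martingale representation. Put
$I_i=\E\xi_i^2+k^{-1}\E\int_0^T\gamma_i^2\,dt$. It\^o's formula for $Y_i^2$ gives
\[
\E\int_0^T\big(2kY_i^2+|Q_i|^2\big)dt\le\E\xi_i^2+2\,\E\int_0^TY_i\gamma_i\,dt
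\le I_i+\E\int_0^TkY_i^2\,dt .
\]
Also $|Y_i(t)|\le\E_t\big[|\xi_i|+k^{-1/2}\|\gamma_i\|_{L^2(0,T)}\big]$, so Doob's
inequality gives $\E\sup_tY_i^2\le8I_i$. Summing over $i$ and using \eqref{eq:coord}
yields \eqref{eq:energy}. Since $\sum_i\sup_tY_i^2<\infty$ a.s., the series
$\sum_iY_ie_i$ converges in $H$ uniformly in $t$, and its sum is c\`adl\`ag.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Hats denote differences between two arguments, or between the corresponding values.

\emph{Step 1: monotonicity.} By \eqref{eq:super},
\[
2\la Ay+Bz,y\ra+\|q\|^2+\lambda\|y\|_H^2
\ge\alpha\|y\|_\cV^2+\|z+B^*y\|^2+\|r\|^2\ge2c\big(\|y\|_\cV^2+\|q\|^2\big)
\]
for some $c\in(0,1]$, because $\|z\|\le\|z+B^*y\|+C\|y\|_\cV$. Young's inequality gives
$2|(\hat F,\hat y)|\le c(\|\hat y\|_\cV^2+\|\hat q\|^2)+C\|\hat y\|_H^2$. Thus, for some
constants $\beta$ and $K$,
\begin{equation}\label{eq:mono}
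\begin{aligned}
2\la\hat G,\hat y\ra+\|\hat q\|^2+2\beta\|\hat y\|_H^2
&\ge c\big(\|\hat y\|_\cV^2+\|\hat q\|^2\big),\\
\|\hat G\|_*^2&\le K\big(\|\hat y\|_\cV^2+\|\hat q\|^2\big).
\end{aligned}
\end{equation}
Multiplying the unknowns by $e^{\beta t}$ replaces $G$ by
$\beta y+e^{\beta t}G(t,e^{-\beta t}y,e^{-\beta t}q)$. After enlarging $K$, we may
therefore assume that \eqref{eq:mono} holds with $\beta=0$.

\emph{Step 2: contraction.} Let $\kappa=\max(1,2K/c)$. For $(y,q)\in\mathbb X$, let
$\mathcal S(y,q)$ be the solution of \eqref{eq:model} with
$\gamma=\kappa\mathcal Jy-G(\cdot,y,q)$. The fixed points of $\mathcal S$ are exactly the
solutions of \eqref{eq:bsee}. Expanding the square and using \eqref{eq:mono},
\begin{align*}
\kappa^{-1}\|\kappa\mathcal J\hat y-\hat G\|_*^2
&=\kappa\|\hat y\|_\cV^2-2\la\hat G,\hat y\ra+\kappa^{-1}\|\hat G\|_*^2\\
&\le\kappa\|\hat y\|_\cV^2+\|\hat q\|^2
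-\Big(c-\frac K\kappa\Big)\big(\|\hat y\|_\cV^2+\|\hat q\|^2\big)\\
&\le\Big(1-\frac c{2\kappa}\Big)\big(\kappa\|\hat y\|_\cV^2+\|\hat q\|^2\big).
\end{align*}
The difference of two images solves \eqref{eq:model} with terminal value $0$ and forcing
$\kappa\mathcal J\hat y-\hat G$. By \eqref{eq:energy}, $\mathcal S$ is a contraction of
$(\mathbb X,\|\cdot\|_\kappa)$ with ratio $\theta=(1-c/(2\kappa))^{1/2}$. This proves
existence and uniqueness. The c\`adl\`ag version comes from Lemma~\ref{lem:model}.

\emph{Step 3: continuous dependence.} Let $\bar G$ be the generator for the barred data,
after the same substitution. Since $(Y,Q)$ is the fixed point,
\[
(1-\theta)\|(Y,Q)-(\bar Y,\bar Q)\|_\kappa
\le\|\mathcal S(\bar Y,\bar Q)-(\bar Y,\bar Q)\|_\kappa .
\]
The pair on the right solves \eqref{eq:model} with terminal value $\xi-\bar\xi$ and
forcing $(\bar G-G)(\cdot,\bar Y,\bar Q)$. So \eqref{eq:energy} bounds the integral on
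the left of \eqref{eq:dep}. To bound the supremum, apply the second estimate in
\eqref{eq:energy} to $(Y-\bar Y,Q-\bar Q)$. Its forcing
$\kappa\mathcal J(Y-\bar Y)-G(\cdot,Y,Q)+\bar G(\cdot,\bar Y,\bar Q)$ is controlled by
\eqref{eq:mono} and the bound just proved.
\end{proof}

\subsection{Sobolev solutions of the stochastic HJB equation}

Take $\cV=H^1(\R^n)$ and $H=L^2(\R^n)$. Let $\mathbb G$ be the augmented filtration of
$(W_d,\mu)$.

\begin{ass}\label{ass:sob}
The coefficients are $\mathbb G$-predictable, $h$ is $\mathscr G_T$-measurable, and the
following hold with uniform constants.
\begin{enumerate}
\item[(i)] $\sigma=(\hat\sigma,\sigma_d)$ is bounded and independent of $u$, and
$\hat\sigma\hat\sigma^\top\ge2\alpha I$ for some $\alpha>0$.
\item[(ii)] $\|b(t,\cdot,u)\|_H+\|\bar g(t,\cdot,u)\|_H\le C$.
\item[(iii)] $x\mapsto x+g(t,e,x,u)$ is a bijection with Lipschitz inverse.
\item[(iv)] $h\in L^2(\Omega;H)$ and $\inf_uf(\cdot,\cdot,u,0,0,0)\in M^2(H)$.
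\end{enumerate}
\end{ass}

Conditions (i)--(iii) are among those of \cite[Theorem 5.5]{MDST}. Condition (iv) spells
out the integrability of the data used there: the condition on $h$ is tacit, and the one
on $f$ is written without its control argument.

Since the unknowns are defined only a.e.\ in $x$, we take infima and suprema over a fixed
countable dense set $U_0\subset U$. Put $a=\sigma\sigma^\top$ and
$\Phi=(0,\dots,0,\phi)$. In divergence form, \eqref{eq:hjb} is \eqref{eq:bsee} with
Brownian motion $W_d$, terminal value $\xi=h$, and
\begin{gather*}
\la Aw,\eta\ra=\frac12\int\la aDw,D\eta\ra\,dx,\qquad
\la B\phi,\eta\ra=\int\phi\,\la\sigma_d,D\eta\ra\,dx,\\
F(t,w,\phi,\psi)=\tfrac12\la\nabla\!\cdot a,Dw\ra+\phi\,\nabla\!\cdot\sigma_d
-\inf_u\mathcal N^u(w,\Phi,\psi).
\end{gather*}
A \emph{weak solution} is a triple
$(V,\phi,\Psi)\in M^2(H^1)\times M^2(H)\times M^2(L^2(\nu;H))$ that satisfies
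\eqref{eq:weak}, the integral of $F\eta$ over $[t,T]\times\R^n$ being absolutely
convergent.

The next hypothesis does not appear in \cite{MDST}.

\begin{ass}\label{ass:max}
Uniformly in $(t,\omega)$, for all $\psi\in L^2(\nu;H)$,
\[
\Big\|\sup_u\int_E\big(1+l(t,e)\big)\big|\psi\big(e,\cdot+g(t,e,\cdot,u)\big)\big|\,
\nu(de)\Big\|_H\le C\|\psi\|_{L^2(\nu;H)} .
\]
\end{ass}

For a single $u$, this inequality follows from the Cauchy--Schwarz inequality and a change
of variables, by Assumption~\ref{ass:sob}(iii). It therefore holds whenever $g$ does not
depend on $u$, and whenever $U$ is finite.

\begin{thm}\label{thm:sob}
Under Assumptions~\ref{ass:control}, \ref{ass:sob} and~\ref{ass:max}, equation
\eqref{eq:hjb} has a unique weak solution.
\end{thm}

\begin{proof}
The operators $A$ and $B$ are bounded, and
\[
2\la Aw,w\ra-\|B^*w\|^2=\int|\hat\sigma^\top Dw|^2dx\ge2\alpha\|Dw\|_H^2,
\]
which gives \eqref{eq:super}. The functions $\nabla\!\cdot a$ and $\nabla\!\cdot\sigma_d$
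are bounded, because $\sigma$ is bounded and Lipschitz. So are $b$ and $\bar g$, by
Assumption~\ref{ass:sob}(ii): a $C$-Lipschitz function of size $m$ at one point has size
at least $m/2$ on a ball of radius $m/(2C)$. A difference of infima is at most the
supremum of the differences. Hence, pointwise in $x$,
\[
|\hat F|\le C\Big(|\hat w|+|D\hat w|+|\hat\phi|+\int_E|\hat\psi|\,d\nu\Big)
+C\sup_u\int_E(1+l)\,\big|\hat w(x+g)+\hat\psi(e,x+g)\big|\,\nu(de).
\]
By Assumption~\ref{ass:max}, $F$ is Lipschitz with values in $H$.
Assumption~\ref{ass:sob}(iv) supplies the rest of Assumption~\ref{ass:bsee}.
Theorem~\ref{thm:main}, applied in the filtration $\mathbb G$, gives a weak solution.

Every $\mathbb F$-predictable weak solution also solves \eqref{eq:bsee} in $\mathbb F$,
with $Z=(0,\dots,0,\phi)$ and with $B$ and $F$ acting on the last component of $Z$. So
Theorem~\ref{thm:main} gives uniqueness in this larger class too.
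\end{proof}

Assumption~\ref{ass:max} was used only to make $F$ Lipschitz, which is also the property
on which the proof in \cite{MDST} rests. Our argument thus applies whenever that one does.

\subsection{A counterexample with controlled jumps}

Let $n=5$, $d=6$ and $T=1$. Let $U$ be the closed unit ball of $\R^5$, let $U_0$ be its
rational points, and let $\nu$ be counting measure on $E=\{-1,1\}$. With $r_k=k^{-1/6}$
and $x_k=(3k,0,0,0,0)$, set
\begin{equation}\label{eq:data}
\sigma=(I,0),\quad b=0,\quad f=l=0,\quad g=eu,\quad
h(x)=-\sum_{k\ge1}\big(r_k-|x-x_k|\big)^+ .
\end{equation}
The idea is that a late jump can be aimed at the narrow well at $x_k$ from anywhere in
the unit ball $B_k$ centred there.

\begin{prop}\label{prop:ex}
The data \eqref{eq:data} satisfy Assumptions~\ref{ass:control} and~\ref{ass:sob}, and all
hypotheses of \cite[Theorem 5.5]{MDST}. For these data, \eqref{eq:hjb} has no weak
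solution.
\end{prop}

\begin{proof}
The jump maps are translations and $\bar g=0$. The function $h$ is bounded and Lipschitz,
and $\|h\|_H^2=C\sum_kr_k^7<\infty$. The other hypotheses are immediate.

Suppose that $(V,\phi,\Psi)$ is a weak solution, and put $\Theta=V+\Psi$. The equation is
$-dV=(\frac12\Delta V+N)dt-(\Phi,\Psi)\,dM$, where
\[
N(s,x)=\inf_u\int_E\big[\Theta(s,e,x+eu)-\Theta(s,e,x)\big]\nu(de).
\]
The choice $u=0$ shows that $N\le0$. Let $P_s=\exp(s\Delta/2)$. Take $t\in(0,1)$ and
$0\le\eta\in C_c^\infty$, and put $\eta_s=P_{s-t}\eta$. On $[t,1]$, the c\`adl\`ag version
$m_s$ of $(V(s),\eta_s)$ satisfies
\begin{equation}\label{eq:duhamel}
dm_s=-(N(s),\eta_s)\,ds+\big((\Phi,\Psi)(s),\eta_s\big)\,dM,\qquad m_1=(h,\eta_1)\le0 .
\end{equation}
To justify this, interpolate $\eta_s$ piecewise linearly in $s$, use the product rule, and
pass to the limit. The term containing $N$ converges by domination, since
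$\eta_s\le C\exp(-|x|)$ and $\exp(-|x|)\in H^1$ is a test function. Below, $\eta$ runs
through a countable set dense among the nonnegative elements of $H$, and $t$ avoids a null
set, so that $m_t=(V(t),\eta)\in L^2(\Omega)$.

Since $N\le0$, $m$ is a submartingale. Thus $(V(t),\eta)\le(w(t),\eta)$, where
$w(t)=P_{1-t}h\le0$. By right continuity, the c\`adl\`ag version of $(V,\eta)$ obeys this
bound at all times in $(0,1)$, including jump times. By \eqref{eq:null}, $\Theta\le w$
a.e. As $w$ is continuous and the balls $B_k$ are disjoint,
\begin{equation}\label{eq:spread}
N(s,x)+\int_E\Theta(s,e,x)\,\nu(de)\le\inf_uw(s,x+u)\le\sum_kw(s,x_k)1_{B_k}(x).
\end{equation}

Let $\tau$ be the first jump time of $\mu$ after $t$, so that
$\mathbb P(\tau>s)\ge\exp(-2)$ for $s\le1$. The compensation formula gives
\[
\E\big[m_\tau1_{\{\tau\le1\}}\big]
=\E\int_t^{\tau\wedge1}\!\!\int_E(\Theta(s,e),\eta_s)\,\nu(de)\,ds .
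\]
Stop \eqref{eq:duhamel} at $\tau\wedge1$, and use $m_1\le0$ and \eqref{eq:spread}:
\[
\E(V(t),\eta)\le\E\int_t^{\tau\wedge1}\Big(N+\int_E\Theta\,d\nu,\ \eta_s\Big)ds
\le\exp(-2)\sum_k\int_t^1w(s,x_k)\,(P_{s-t}1_{B_k},\eta)\,ds .
\]
There is an absolute constant $c>0$ such that $P_r1_{B_k}\ge c$ on $B_k$ for $r\le1$, and,
by Brownian scaling, $w(s,x_k)\le-cr_k$ for $1-s\le r_k^2$. Hence
$\E V(t,\cdot)\le-\exp(-2)c^2r_k^3$ a.e.\ on $B_k$ whenever $r_k^2\le1-t$. Since
$\sum_kr_k^6=\infty$, we have $\E V(t,\cdot)\notin L^2(\R^5)$ for a.e.\ $t$. This
contradicts $V\in M^2(H)$.
\end{proof}

Only upper bounds on $N$ were used. The conclusion is therefore the same if one chooses
representatives and takes the infimum over all of $U$.

\section{Conclusion}

The super-parabolic BSEEJ of \cite{MDST} can be solved by one contraction around a diagonal
equation, using only scalar stochastic calculus. For uncontrolled nondegenerate diffusion
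and square integrable data, this gives Sobolev solutions of the stochastic HJB equation
under Assumption~\ref{ass:max}. Proposition~\ref{prop:ex} shows that general controlled
jumps require further hypotheses or a different function space. The results on classical
solutions allow control in all coefficients but, as in \cite{MDST}, they assume the
regularity of the field and do not establish it.

\end{document}
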